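# Learning Is Universal in Wireless Networks with Correlated Availabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed capacity maximization with $n$ links and $k$ channels, where the channels available to each link change from round to round. No-regret learning is known to give a constant-factor approximation if availabilities are independent among links. We determine what can be achieved when they are correlated.

Our main result applies to every class of networks that is closed under duplicating links and adding independent copies of the spectrum. If some distributed protocol is a $\rho$-approximation on the class, then no-regret learning is an $O(\rho^2)$-approximation. The protocol may know the topology and the distribution, and it may use shared randomness and unlimited computation. The learners see only their own availabilities and acknowledgments. The exponent is optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees $O(\rho^{2-\varepsilon})$.

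We also find the optimal factor when correlation is caused by independent primary users. If the sets of blocking primary users have VC dimension $d$ and all availability probabilities are at least $p$, it is $\Theta\big(\sum_{j\le d}\ln^j(1/p)/j!\big)$. Learning attains this factor, and no protocol does better.

## 1 Introduction

In secondary spectrum access, a wireless link may use a channel only while no nearby primary user occupies it. In each round, every link learns which channels it may use and then transmits on one of them or stays silent. The goal is to maximize the number of successful transmissions. The benchmark is a central scheduler that sees the availabilities of all links.

Dams, Hoefer, and Kesselheim [6] proved that sleeping-experts algorithms approximate this benchmark within a constant factor if availabilities are independent among links. They also gave a correlated example in which a sequence without regret loses a factor of $n$. They called the removal of independence a major open problem. In particular, they asked for a characterization of how correlation affects learning, for instance when it stems from the locations of primary and secondary users. Such correlation is the normal case, because one primary user blocks many links at once.

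A loss under correlation can have three causes. A link may lack the information to recognize which of its channels is the useful one. A good assignment of actions to availabilities may exist but be hard to compute. Finally, learning may settle in a bad state although a good one is easy to find.

In this paper we separate these causes. Whenever the information available to the links permits a factor of $\rho$, simple learning achieves $O(\rho^2)$. The remaining gap is computational and affects every efficient algorithm. Thus, no assumption on the distribution is needed beyond the one that the task can be solved at all.

### 1.1 Contribution and Related Work

As in [6], interference is described by a $C$-independent conflict graph. Unit-disk graphs and the SINR model with uniform power have constant $C$, which we assume in this overview.

Our main result, in Section 3, is the $O(\rho^2)$ guarantee. Here $\rho$ is any factor that protocols can sustain when the network is *replicated*, that is, when links are duplicated and independent copies of the spectrum are added. Hence, on a class closed under replication, learning gives a constant factor if and only if any distributed algorithm does. If different channels are independent, the convergence time is polynomial in $n$ and $k$, however the links are correlated. In general it is also polynomial in the number $\tau$ of availability sets that a link can encounter.

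In Section 4 we consider independent primary users, each of which may block any number of links. Learning achieves the factor stated in the abstract. For disk-shaped protection regions it is $O(1+\log^2(1/p))$, however much the disks overlap. If every link is exposed to only a bounded number of primary users per channel, the factor is constant.

Section 5 shows that these results cannot be substantially improved. The exponent 2 is optimal for polynomial-time algorithms, and without replication no polynomial in $\rho$ can be guaranteed. With correlated channels, every learning algorithm needs $\tau^{\Omega(1)}$ rounds. The bound for primary users is tight for all $d$ and $p$, even against protocols of unlimited computational power.

Earlier positive results cover special forms of correlation. Hoefer, Kesselheim, and Kodric [13] treat resources that are independent of each other and available to everybody or to nobody. For a single channel with hidden jamming that leaves each link a $p$-fraction of the rounds, Dams et al. [5] obtain a factor of $O(1/p)$. On the negative side, polynomial losses are known for simultaneous matching protocols [8], for one-round independent sets in claw-free graphs [11], and for Bayesian games with submodular welfare [10]. These are worst-case bounds, whereas ours adapts to the correlation at hand. Neely [14] computes optimal distributed policies by a linear program over all pure strategy profiles, of which there are exponentially many in general. NP-hardness of exact decentralized decision making is classical [16].

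We reuse several known ideas. Charging blocked links to transmission attempts goes back to [1,7]. A reduced penalty for failed attempts appears in [5], and one learner per type is used in [12]. Our random thinning is standard in contention resolution [4]. In the lower bounds, useful opportunities are hidden among congested ones, as in [8] and in the one-or-all example of [6]. The main new ingredients are a replication argument that makes an arbitrary protocol economical enough for learners to compete with, a reduction showing that the resulting square is unavoidable, and a coupling that bounds interference by counting cells in a random arrangement.

## 2 Formal Description

### 2.1 General Problem Statement

A *network* $\mathcal N$ consists of a set $V$ of $n$ links, a set $K$ of $k$ channels, a conflict graph, and a distribution of availabilities.

The conflict graph has weights $b_u(v)\ge0$ with $b_v(v)=0$. If $U$ is the set of links transmitting on a channel, then $v$ is *blocked* on this channel if $\sum_{u\in U}b_u(v)>1$. A transmission succeeds if its link is not blocked. A set of links is *feasible* if all its members succeed when exactly they transmit on a channel. Subsets of feasible sets are feasible. When we say that two links *conflict*, we mean that both weights between them equal 2.

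**Definition 1 (cf. [1,6]).** *Fix a constant $\gamma\in(0,1]$. A conflict graph is* $C$-independent, *where $C\ge 1$, if every feasible set $B$ has a subset $B'$ with $|B'|\ge\gamma|B|$ and $\sum_{v\in B'}b_u(v)\le C$ for all $u\in V$.*

We write $c=C/\gamma$.

An availability profile is a vector $A=(A_v)_{v\in V}$ with $A_v\subseteq K$. Its distribution is arbitrary. Let $\tau$ be the largest number of values that any single $A_v$ can take. We say that *channels are independent* if the $k$ random sets $\{v:\kappa\in A_v\}$ are mutually independent. This does not restrict the correlation among links on a channel.

In every round the profile has the given distribution. Our upper bounds allow arbitrary dependence between rounds. Our lower bounds hold for independent rounds.

A *schedule* for $A$ is a set of pairs $(v,\kappa)$ with $\kappa\in A_v$ such that each link occurs at most once and the links on each channel are feasible. Let $OPT$ be the expected size of a largest schedule. We assume $OPT>0$. Note that $OPT\ge\Pr[\kappa\in A_v]$ for all $v$ and $\kappa$. An algorithm is a $\rho$-approximation if its expected average number of successes per round is at least $OPT/\rho$.

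### 2.2 Protocols and Replication

**Definition 2.** *A* protocol *$\pi$ consists of a shared random seed, independent of $A$, and one function per link. The function of $v$ maps the seed and $A_v$ to a channel in $A_v$ or to silence.*

A protocol may depend on the network in any way. Let $\mathrm{suc}(\pi)$ be its expected number of successes. Let $\mathrm{att}_v(\pi)$ be the probability that $v$ transmits, and let $\mathrm{att}(\pi)=\sum_v\mathrm{att}_v(\pi)$. We set
$$\rho(\mathcal N)=\min_\pi \frac{OPT}{\mathrm{suc}(\pi)} .$$
If rounds are independent, no distributed algorithm beats $\rho(\mathcal N)$. This remains true if the links exchange all their information between rounds, because the history can be regarded as the seed.

**Definition 3.** *A* replication *of $\mathcal N$ is obtained as follows. Take $M\ge1$ copies of $K$, called* bands, *and draw an independent availability profile for each band. Replace every link $v$ by one or more* clones, *and partition the bands among the clones of $v$. A clone has the availabilities of $v$ in the bands it owns, and no others. Clones of different links inherit the weights between these links. We let $\rho^*(\mathcal N)$ be the supremum of $\rho(\mathcal N')$ over all replications $\mathcal N'$.*

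Weights between clones of the same link are irrelevant, since they never share a channel. In geometric models, clones are placed at the position of the original link. A replication of a replication is again a replication.

The purpose of $\rho^*$ is to capture guarantees that do not deteriorate with the numbers of links and channels. If a class is closed under replication and protocols achieve a factor of $\rho$ on it, then $\rho^*\le\rho$ for all its members. Independence among links, pairwise independence among links, and the primary-user assumptions of Section 4 are all preserved by replication.

### 2.3 No-Regret Learning

Each link has a list of *rules*, in an arbitrary fixed order. We use one of two kinds.

- A *type rule* $(v,S,\kappa)$, with $\kappa\in S$, is applicable if $A_v=S$. There are at most $nk\tau$ of them. They can be created when $S$ first occurs.
- A *channel rule* $(v,\kappa)$ is applicable if $\kappa\in A_v$. There are at most $nk$ of them.

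Let $\mathcal R$ be the set of all rules. Every rule has its own learner with the two actions *send* and *pass*. In each round, a link consults the learners of its applicable rules in order until one chooses to send. It then transmits on the channel of that rule. If all of them pass, it stays silent.

For a parameter $\lambda\in(0,1]$, a consulted learner receives utility
$$\begin{cases}1-\lambda&\text{if it sends and succeeds,}\\ -\lambda&\text{if it sends and fails,}\\ 0&\text{if it passes.}\end{cases}$$
For $\lambda=1/2$ this is the utility function of [6], up to scaling.

The *external regret* $R_r$ of rule $r$ is the total utility of the better fixed action minus the utility obtained. Both are taken over the rounds in which $r$ was consulted, with the actions of the other links held fixed. Let $R=\sum_{r}\max\{R_r,0\}$.

Each learner faces a two-armed bandit problem with an adaptive adversary. Over at most $T$ rounds, Exp3.P [2] has regret $O(\sqrt T\,(1+\ln(1/\delta)))$ with probability at least $1-\delta$, for every $\delta$ [3, Section 3.2]. We assume such learners throughout, so that
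$$\mathbb E[R]=O(|\mathcal R|\sqrt T).$$
The only feedback they need is whether their own transmission succeeded.

## 3 Convergence with Arbitrary Correlation

Let $W$ be the total number of successful transmissions in $T$ rounds.

**Theorem 1.** *Let $\mathcal N$ be a network with a $C$-independent conflict graph, and let $\rho\ge\rho^*(\mathcal N)$. Learning with type rules and $\lambda=1/(20\rho)$ satisfies*
$$\frac{\mathbb E[W]}{T}\ \ge\ \frac{OPT}{400(c+2)\rho^2}-O\!\left(\frac{|\mathcal R|}{\sqrt T}\right).$$
*If channels are independent, the same holds with channel rules. In both cases learning is an $O(C\rho^2)$-approximation after $O\big((|\mathcal R|\,C\rho^2/OPT)^2\big)$ rounds.*

The proof has two main steps. First, learners compete with every protocol that is charged $\lambda$ per attempt. This alone says little, since a good protocol may make far more attempts than $OPT$. Second, we use replication to obtain a good protocol that makes only $O(OPT)$ attempts.

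The first step needs no stochastic assumption.

**Lemma 1.** *Consider any run on any sequence of availabilities, and any set $\Pi\subseteq\mathcal R$. Let $Z_t$ be the set of rules in $\Pi$ that are applicable in round $t$. Let $L_t\subseteq Z_t$ be a set of rules whose link-channel pairs form a schedule. Then*
$$\sum_t\big(|L_t|-\lambda|Z_t|\big)\ \le\ \frac{c+2}{\lambda}\,(W+R).$$

*Proof.* Let $Q$ be the total number of attempts in the run. The utilities of all learners sum to $W-\lambda Q$. Comparing each learner to always passing gives $Q\le(W+R)/\lambda$.

We divide the pairs $(t,r)$ with $r\in L_t$ into three groups.

In the first group, $r$ was not consulted in round $t$. Then its link transmitted because of an earlier rule. The rules in $L_t$ belong to distinct links, so this group has size at most $Q$.

In the second group, $r$ was consulted and its link was blocked on the channel of $r$. Fix a round and a channel. Let $B$ be the set of links concerned, and let $U$ be the set of links that actually transmitted on the channel. As $B$ is feasible, Definition 1 provides a set $B'$ with
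$$\gamma|B|\le|B'|\le\sum_{v\in B'}\sum_{u\in U}b_u(v)\le C|U|.$$
Hence this group has size at most $cQ$.

In the third group, $r$ was consulted and its link was not blocked. Suppose that a rule $r\in\Pi$ was consulted $m_r$ times, that its link was unblocked on its channel in $f_r$ of these rounds, and that it produced $W_r$ successes. Comparing its learner to always sending gives $f_r-\lambda m_r\le W_r+R_r$. Summing over $\Pi$, this group has size at most $\lambda\sum_t|Z_t|+W+R$.

Altogether, the left-hand side of the claim is at most $(1+c)Q+W+R$. The bound on $Q$ and $\lambda\le1$ complete the proof. □

We apply the lemma to a random set $\Pi$ drawn independently of the run. Let $Z$ be the set of its applicable rules under a random profile $A$, and let $L\subseteq Z$ be a schedule determined by $\Pi$ and $A$. Taking expectations yields
$$\frac{\mathbb E[W]}{T}\ \ge\ \frac{\lambda}{c+2}\big(\mathbb E|L|-\lambda\,\mathbb E|Z|\big)-O\!\left(\frac{|\mathcal R|}{\sqrt T}\right).\tag{1}$$

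For the second step, we choose a replication in which the optimum keeps a constant fraction of all links busy. Since a link transmits at most once per round, every protocol for this replication makes few attempts.

**Lemma 2.** *If $\rho\ge\rho^*(\mathcal N)$, then $\mathcal N$ has a protocol $\pi$ with $\mathrm{suc}(\pi)\ge 0.4\,OPT/\rho$ and $\mathrm{att}(\pi)\le2\,OPT$.*

*Proof.* Fix a largest schedule for every profile, and let $g_v$ be the probability that it contains $v$. Then $\sum_vg_v=OPT$.

Take $M\ge n/OPT$ bands. Give link $v$ exactly $n_v=\max\{1,\lceil Mg_v\rceil\}$ clones, and divide the bands among them as evenly as possible. The resulting replication $\mathcal N'$ has at most $M\cdot OPT+n\le2M\cdot OPT$ links. If a clone of $v$ owns $m$ bands, then $m\le M/n_v+1$, and so $mg_v\le2$.

To construct a schedule in $\mathcal N'$, take the fixed largest schedule in every band, and let each clone keep one of the pairs in which it occurs. The bands are independent. A clone of $v$ with $m$ bands is therefore scheduled with probability
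$$1-(1-g_v)^m\ \ge\ 1-e^{-mg_v}\ \ge\ 0.4\,mg_v ,$$
where we use $1-e^{-x}\ge0.4x$ on $[0,2]$. Summing over all clones, the optimum of $\mathcal N'$ is at least $0.4M\cdot OPT$.

Hence $\mathcal N'$ has a protocol $\pi'$ with $\mathrm{suc}(\pi')\ge0.4M\cdot OPT/\rho$. Moreover, $\mathrm{att}(\pi')\le2M\cdot OPT$, because there are at most this many links.

We now define $\pi$. Its seed consists of the seed of $\pi'$, a uniformly random band $j$, and independently sampled profiles for all other bands. The true profile is placed in band $j$. Link $v$ simulates its clone that owns band $j$, whose entire input it knows. If the clone transmits in band $j$, then $v$ transmits on the corresponding channel. Otherwise $v$ stays silent.

The attempts and successes of $\pi$ are distributed like those of $\pi'$ in a uniformly random band. Thus $\mathrm{suc}(\pi)=\mathrm{suc}(\pi')/M$ and $\mathrm{att}(\pi)=\mathrm{att}(\pi')/M$. □

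To pass from type rules to channel rules, we need to combine protocols for independent parts of the spectrum.

**Lemma 3.** *Let the channels be partitioned into bands with mutually independent availabilities. For each band $j$, let $\pi_j$ be a protocol that reads and uses only this band. Suppose $\sum_j\mathrm{att}_v(\pi_j)\le1$ for every link $v$.*

*Give the protocols independent seeds, and switch each of them on independently with probability $1/2$. Call an attempt prescribed by a switched-on protocol a* proposal. *Call it* clean *if it succeeds under that protocol and is the only proposal of its link. Then the clean proposals form a schedule. In expectation, there are $\frac12\sum_j\mathrm{att}(\pi_j)$ proposals, and at least $\frac14\sum_j\mathrm{suc}(\pi_j)$ of them are clean.*

*Proof.* Only the last claim needs an argument. Condition on $\pi_j$ being switched on and $v$ succeeding under it. This does not affect the other bands. By a union bound, $v$ has another proposal with probability at most $\frac12\sum_{i\ne j}\mathrm{att}_v(\pi_i)\le\frac12$. □

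*Proof (of Theorem 1).* Let $\pi$ be the protocol from Lemma 2. By (1), it suffices to find $\Pi$ and $L$ with $\mathbb E|L|-\lambda\mathbb E|Z|\ge OPT/(20\rho)$.

For a fixed seed, $\pi$ is a set $\Pi$ of type rules. Its attempts are $Z$, and we let $L$ be its successes. Then $\mathbb E|L|-\lambda\mathbb E|Z|\ge0.3\,OPT/\rho$.

Now suppose that channels are independent. For each channel $\kappa$, define a protocol $\pi_\kappa$ as follows. Its seed contains the seed of $\pi$ and a fresh sample of the availabilities on all other channels. It runs $\pi$ on this sample together with the true availabilities on $\kappa$, and it keeps only the attempts on $\kappa$. By independence, these attempts have the same joint distribution as the attempts of $\pi$ on $\kappa$. Therefore
$$\sum_\kappa\mathrm{suc}(\pi_\kappa)=\mathrm{suc}(\pi)\qquad\text{and}\qquad\sum_\kappa\mathrm{att}_v(\pi_\kappa)=\mathrm{att}_v(\pi)\le1.$$

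Apply Lemma 3 with one band per channel. For fixed seeds and switches, the switched-on protocols form a set $\Pi$ of channel rules, and the proposals are $Z$. Let $L$ be the set of clean proposals. Then $\mathbb E|L|\ge0.1\,OPT/\rho$ and $\mathbb E|Z|\le OPT$, which gives the required bound. □

In each round, learning is itself a protocol. We obtain the following characterization.

**Corollary 1.** *Consider a class of networks with $O(1)$-independent conflict graphs that is closed under replication, and let rounds be independent. Some distributed algorithm is a constant-factor approximation on the class if and only if no-regret learning with some constant $\lambda$ converges to one.*

If $\rho^*$ is unknown but the links share a round counter, they can interleave copies of the algorithm with $\lambda=2^{-j}$ for $j=1,2,\dots$. A prefix-free code on the low-order bits of the counter gives copy $j$ an $\Omega(1/j^2)$-fraction of the rounds. Applying Theorem 1 to the appropriate copy costs an additional factor of $O(\log^2(2\rho^*))$.

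## 4 Convergence with Independent Primary Users

We now consider the source of correlation that motivates the model. There is a finite set of primary users. User $i$ is active with probability $a_i<1$, independently of the others. Let $\omega$ be the set of active users.

Each pair $e=(v,\kappa)$ has a set $S_e$ of primary users that can block it, and it is available if and only if $\omega\cap S_e=\emptyset$. This happens with probability $p_e=\prod_{i\in S_e}(1-a_i)$. Pairs may also be permanently unavailable, and we disregard those. Let $p$ be a positive lower bound on all $p_e$.

Every channel $\kappa$ defines a family $\mathcal F_\kappa=\{S_{(v,\kappa)}:v\in V\}$, and every link $v$ defines a family $\mathcal F_v=\{S_{(v,\kappa)}:\kappa\in K\}$. The *dimension* of the network is the largest VC dimension of these families. We write
$$\Phi_d(p)=\sum_{j=0}^d\frac{\ln^j(1/p)}{j!}.$$

**Theorem 2.** *With independent primary users, learning with channel rules and $\lambda=1/2$ achieves the following factors after a number of rounds polynomial in $n$, $k$, $C$, and $1/p$:*

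1. *$O(C^2\,\Phi_d(p))$ if the dimension is at most $d$;*
2. *$O(C^2(1+\ln^2(1/p)))$ if every primary user blocks an interval of channels for all senders in a disk in the plane;*
3. *$O(C^2\,2^D)$ if $|S_e|\le D$ for all $e$.*

All three bounds follow from one parameter. For a family $\mathcal F$ and a set $X$, let $\mathrm{tr}(\mathcal F,X)=|\{S\cap X:S\in\mathcal F\}|$ be the number of traces. Define
$$\Gamma=\max_{e=(v,\kappa)}\ \max_{\mathcal F\in\{\mathcal F_\kappa,\mathcal F_v\}}\ \mathbb E\big[\mathrm{tr}(\mathcal F,\omega\cap S_e)\big].$$
In geometric terms, we take the regions of the active primary users that cover $e$ and count the occupied cells of their arrangement.

**Lemma 4.** *There are a random set $\Pi$ of channel rules and a schedule $L\subseteq Z$ with*
$$\mathbb E|L|-\tfrac12\mathbb E|Z|\ \ge\ \frac{\gamma\, OPT}{16(C+1)\Gamma}.$$

*Proof.* For every $\omega$, take a largest schedule and apply Definition 1 on each channel. Call the resulting schedule $B(\omega)$. Let $g_e=\Pr[e\in B(\omega)]\le p_e$ and $G=\sum_eg_e\ge\gamma\,OPT$.

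Set $\theta=1/(4(C+1)\Gamma)$, and put each pair $e$ into $\Pi$ independently with probability $\theta g_e/p_e$. Then $\mathbb E|Z|=\theta G$.

For distinct pairs $e=(u,\kappa)$ and $f=(v,\kappa')$, let $w_e(f)=b_u(v)$ if $\kappa=\kappa'$, let $w_e(f)=1$ if $u=v$, and let $w_e(f)=0$ otherwise. Let $L$ consist of all $f\in Z$ with $\sum_{e\in Z\setminus\{f\}}w_e(f)<1$. This is a schedule, and
$$\mathbb E|Z\setminus L|\le\sum_e\sum_{f\ne e}w_e(f)\Pr[e,f\in Z].$$

Fix $e\ne f$ and put $I=S_e\cap S_f$. Both pairs are available with probability $p_ep_f/\Pr[\omega\cap I=\emptyset]$. Therefore
$$\Pr[e,f\in Z]=\frac{\theta^2g_eg_f}{\Pr[\omega\cap I=\emptyset]}=\theta^2g_e\Pr[f\in B(\omega)\mid\omega\cap I=\emptyset]=\theta^2g_e\Pr[f\in B(\omega\setminus I)].$$
The second equality holds because $f\in B(\omega)$ implies $\omega\cap I=\emptyset$. The third uses the independence of the primary users. It follows that
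$$\mathbb E|Z\setminus L|\le\theta^2\sum_eg_e\ \mathbb E\Big[\sum_{f\ne e}w_e(f)\,\mathbf 1\big[f\in B(\omega\setminus(S_e\cap S_f))\big]\Big].$$

Now fix $e$ and $\omega$. The set $\omega\setminus(S_e\cap S_f)$ depends on $f$ only through the trace of $S_f$ on $\omega\cap S_e$. Hence all pairs $f$ with the same trace that contribute to the inner sum lie in one schedule $B(\cdot)$. Those on the channel of $e$ have total weight at most $C$, by the choice of $B$. At most one of them belongs to the link of $e$.

The inner expectation is thus at most $(C+1)\Gamma$. This gives $\mathbb E|Z\setminus L|\le\theta G/4$, and so $\mathbb E|L|-\frac12\mathbb E|Z|\ge\theta G/4$. □

*Proof (of Theorem 2).* By (1) and Lemma 4, the factor is $O(C^2\Gamma)$ after $O\big((nkC^2\Gamma/OPT)^2\big)$ rounds.

Let $X=|\omega\cap S_e|$. Since $\sum_{i\in S_e}a_i\le\ln(1/p_e)$, independence gives
$$\mathbb E\binom Xj\le\frac{1}{j!}\Big(\sum_{i\in S_e}a_i\Big)^j\le\frac{\ln^j(1/p)}{j!}.$$
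There are never more than $2^X$ traces, so $\Gamma\le1/p$. Together with $OPT\ge p$, this bounds the number of rounds.

A family of VC dimension at most $d$ has at most $\sum_{j\le d}\binom Xj$ traces on a set of size $X$ [15]. Hence $\Gamma\le\Phi_d(p)$ in the first case. In the second case, $X$ disks induce $O(1+X^2)$ membership patterns and $X$ intervals induce $O(1+X)$. In the third case, $X\le D$. □

## 5 Lower Bounds

We first show that the square in Theorem 1 cannot be avoided by any efficient algorithm. We then show that replication and the dependence on $\tau$ are necessary as well. Finally, we match the first bound of Theorem 2.

In this section rounds are independent. Algorithms may exchange arbitrary information and compute centrally between rounds. Within a round, each link sees only its own availabilities.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. Suppose an algorithm is given the conflict graph, a sampler for the distribution, and a number $\rho\ge\rho^*(\mathcal N)$. If it is always an $O(\rho^{2-\varepsilon})$-approximation using polynomially many rounds and polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for 4-independent conflict graphs with independent, identically distributed channels and $OPT\ge n/3$.*

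We use the following theorem of Feige and Kilian [9]. For every $\delta>0$, it is NP-hard under randomized reductions to distinguish $N$-vertex graphs with chromatic number $\chi\le N^\delta$ from those with independence number $\alpha\le N^\delta$.

To bound $\rho^*$ from above, we need a converse of Lemma 2. A *randomized schedule* is a schedule for $A$ that may depend on $A$ and on additional randomness.

**Lemma 5.** *Suppose that for every randomized schedule, with $g_v$ denoting the probability that it contains $v$, there is a protocol $\pi$ with $\mathrm{att}_v(\pi)\le g_v$ for all $v$ and $\mathrm{suc}(\pi)\ge\frac1r\sum_vg_v$. Then $\rho^*(\mathcal N)\le4r$.*

*Proof.* Consider a replication and a largest schedule in it. Its restriction to band $j$ is a randomized schedule for $\mathcal N$. Let $\pi_j$ be the corresponding protocol, run by the clones that own band $j$. Every clone is scheduled in at most one band, so its attempt probabilities sum to at most 1.

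Apply Lemma 3, and let a clone transmit if it has exactly one proposal. All clean proposals succeed. Their expected number is at least a $1/(4r)$-fraction of the optimum. □

**The construction.** Let $H$ be a graph on the vertex set $[N]$, with $N\ge2$, and put $m=N^2$. We first define a network $\mathcal G$ with a single channel. Its links are the tuples
$$(j,x,h,y)\in[N]\times\mathbb Z_m\times\mathbb Z_m\times[N^3].$$
We call $j$ the *class* of the link. Two distinct links conflict if they agree in $x$ or in $h$, and all other weights are zero. A link conflicts with at most two members of a feasible set, so the conflict graph is 4-independent.

There are two kinds of rounds.

- With probability $1/N$, the round is a *test round*. Independently and uniformly, choose $i\in[N]$, a shift $s\in\mathbb Z_m$, and a value $h_j\in\mathbb Z_m$ for every neighbor $j$ of $i$. The available links are the *candidates* $(i,x,x+s,y)$ and the *blockers* $(j,x,h_j,y)$, for all $x$, all $y$, and all neighbors $j$ of $i$.
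- Otherwise, the round is a *bonus round*. Choose $j$, $s$, and $y$ independently and uniformly. The available links are $(j,x,x+s,y)$ for all $x$.

Test rounds reward protocols that use an independent set of classes. Bonus rounds raise the optimum by a factor of $N$, but they are too rare from the viewpoint of a single link to be exploited with few attempts.

A link of class $j$ is a candidate with probability $\mu=N^{-4}$ and a blocker with probability $\deg(j)\mu$. It is available in a bonus round with probability
$$\mu'=(1-1/N)N^{-6}\le\mu/N^2.$$
Its total availability probability thus lies between $\mu$ and $(\deg(j)+2)\mu\le2N\mu$.

**Lemma 6.** *It holds that $\rho^*(\mathcal G)\le24N\chi(H)$.*

*Proof.* We verify the condition of Lemma 5. Given a randomized schedule, write $g_v=g_v'+g_v''$, where $g''_v$ is the probability that $v$ is scheduled while it is a blocker. We give one protocol for each part. In both, the seed selects a set of links, and the selected links transmit whenever they are available.

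For the first protocol, fix a triple $(j,x,h)$. At most one of its $N^3$ links is scheduled at a time, and all of them are candidates in the same rounds. Hence
$$\sum_yg'_{(j,x,h,y)}\le\mu+N^3\mu'=N\mu.$$
Pick a uniformly random color of an optimal coloring of $H$. For each triple whose class has this color, select at most one of its links, choosing $v$ with probability $g'_v/(2N\mu)$. Then $\mathrm{att}_v\le g'_v$.

When a selected link is a candidate, no blocker is selected, because the classes of the blockers have other colors. The selected candidates have distinct values of $x$ and of $h$, so all of them succeed. The expected number of successes is therefore at least $\sum_vg'_v/(2N\chi)$.

For the second protocol, fix $j$ and $h$. The links $(j,x,h,y)$ conflict pairwise and are blockers in the same rounds. Hence
$$\sum_{x,y}g''_{(j,x,h,y)}\le\deg(j)\mu.$$
Pick a uniformly random class $j$. If $\deg(j)=0$, then $g''$ vanishes on this class and we select nothing. Otherwise, for each $h$, select at most one of these links, choosing $v$ with probability $g''_v/(3\deg(j)\mu)$. As $\deg(j)+2\le3\deg(j)$, we have $\mathrm{att}_v\le g''_v$.

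When a selected link is a blocker, all available links of its class have the same value of $h$. It is then the only transmitting link. The expected number of successes is therefore at least $\sum_vg''_v/(3N)$.

The better of the two protocols satisfies the condition of Lemma 5 with $r=6N\chi$. □

**Lemma 7.** *Every protocol $\pi$ for $\mathcal G$ satisfies $\mathrm{suc}(\pi)\le\alpha(H)+1+\mathrm{att}(\pi)/N^2$.*

*Proof.* By linearity we may fix the seed. The protocol is then a set $Y$ of links that transmit whenever they are available.

Bonus rounds contribute at most $|Y|\mu'\le|Y|\mu/N^2\le\mathrm{att}(\pi)/N^2$ successes in expectation.

In a test round, at most one blocker per class succeeds. Test rounds have probability $1/N$, so blockers contribute at most 1.

For the candidates, fix $x$ and let $Y_j=\{h:(j,x,h,y)\in Y\text{ for some }y\}$. At most one candidate with this value of $x$ succeeds. This requires $x+s\in Y_i$ and $h_j\notin Y_j$ for all neighbors $j$ of $i$. Given $i$, the probability of this event is
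$$\frac{|Y_i|}{m}\prod_{j:\{i,j\}\in E(H)}\Big(1-\frac{|Y_j|}{m}\Big).$$
Form a random vertex set by including each $j$ independently with probability $|Y_j|/m$. The expression above is the probability that $i$ belongs to this set and has no neighbor in it. Such vertices form an independent set, so the expressions sum over $i$ to at most $\alpha(H)$.

A test round with a given $i$ has probability $1/N^2$, and there are $N^2$ values of $x$. Thus candidates contribute at most $\alpha(H)$. □

*Proof (of Theorem 3).* Let $\mathcal N$ be the replication of $\mathcal G$ with $k=N^6$ bands and one clone per link. It has $n=N^8$ links. By Lemma 6, $\rho^*(\mathcal N)\le24N\chi(H)$.

The links available on a channel in a bonus round form a feasible set. Hence all links that have such a channel can be scheduled simultaneously. Since $k\mu'\ge1/2$,
$$OPT\ge n\big(1-(1-\mu')^k\big)\ge n(1-e^{-1/2})\ge N^8/3.$$

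Consider any protocol for $\mathcal N$. Its behavior on one channel is a protocol for $\mathcal G$, with the other channels forming part of the seed. It makes at most $n$ attempts in total. Summing Lemma 7 over the channels, its expected number of successes is at most
$$k(\alpha(H)+1)+n/N^2=N^6(\alpha(H)+2).$$

Set $\delta=\varepsilon/4$ and simulate the algorithm on $\mathcal N$ with $\rho=24N^{1+\delta}$, enforcing its polynomial time bound. If $\chi(H)\le N^\delta$, then $\rho\ge\rho^*(\mathcal N)$. As $(1+\delta)(2-\varepsilon)\le2-2\delta$, the expected average number of successes is $\Omega(N^{6+2\delta})$. If $\alpha(H)\le N^\delta$, it is at most $3N^{6+\delta}$, because the algorithm acts as a protocol in every round.

The average always lies in $[0,N^8]$. For large $N$, polynomially many independent simulations therefore distinguish the two cases with high probability. □

The same construction shows that $\rho^*$ cannot be replaced by $\rho$ in Theorem 1.

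**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $a\ge 1$ such that a polynomial-time algorithm, given $\rho\ge\rho(\mathcal N)$, is always an $O(\rho^a)$-approximation.*

*Proof.* Use $\mathcal G$ with test rounds only. Then $OPT=N^2$, and the proof of Lemma 7 bounds every protocol by $N(\alpha(H)+1)$.

If $\chi(H)\le N^\delta$, select all links with $y=1$ whose class lies in a largest color class. This gives at least $N^{2-\delta}$ expected successes, so $\rho(\mathcal N)\le N^\delta$. With $\delta=1/(a+2)$ and $\rho=N^\delta$, the algorithm obtains $\Omega(N^{1+2\delta})$ successes. If $\alpha(H)\le N^\delta$, it obtains at most $2N^{1+\delta}$. □

Next we consider the convergence time. When channels are correlated, some of them can carry information about the others in a code that takes long to learn.

**Theorem 4.** *For infinitely many $n$ there is a family of networks with a common 2-independent conflict graph, $k=O(n^{3/2})$, $\tau=n^{2\sqrt n}$, and $\rho^*\le4$ with the following property. For every $T\le\sqrt{\tau/n}$, every algorithm that is not given the distribution has factor $\Omega(\sqrt n/\log n)$ over the first $T$ rounds on some member of the family.*

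*Proof.* Let $q\ge2$ be a power of two, and let $n=q^2$ and $\ell=q\log_2n$. The links are the elements of $\mathbb Z_n$, and they conflict pairwise. There are $\ell$ *label channels* and $qn$ further channels $(j,h)\in[q]\times\mathbb Z_n$. The family has one member for each function $F:\{0,1\}^\ell\to[q]$.

In each round, draw $z\in\{0,1\}^\ell$ and $h_1,\dots,h_q\in\mathbb Z_n$ independently and uniformly, and set $i=F(z)$. The label channels indicated by $z$ are available to all links. In addition, link $v$ may use $(i,h_i+v)$ and the channels $(j,h_j)$ for $j\ne i$. Thus $\tau=2^\ell n^q=n^{2q}$ and $OPT=n$.

A link that knows $F$ can reconstruct the whole profile from its own availabilities. Protocols can therefore implement every randomized schedule, and Lemma 5 gives $\rho^*\le4$.

Now choose $F$ uniformly at random and consider one of the first $T$ rounds. The current $z$ has occurred before with probability at most $T/2^\ell\le1/q$. This case contributes at most $n/q=q$ successes in expectation.

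Otherwise, given the history and $z$, the value $i$ is uniform and independent of the availability set of any single link. Each link then transmits on a channel $(i,\cdot)$ with probability at most $1/q$. This contributes at most $q$ successes in expectation. The remaining available channels carry at most $q-1+\ell$ successes.

The total is $O(\sqrt n\log n)$ per round. Averaging over $F$ proves the claim. □

Finally, we return to independent primary users. The following bound needs no complexity assumption.

**Theorem 5.** *For every $d\ge1$ and $p\in(0,1)$ there is a network with independent primary users, dimension at most $d$, availability probabilities at least $p$, and pairwise conflicting links such that $\rho(\mathcal N)\ge\Phi_d(p)/8$.*

*Proof.* Write $\Phi=\Phi_d(p)$. Let $m$ be large, and define $a$ by $(1-a)^m=p$. Each channel has its own $m$ primary users, indexed by $[m]$ and each active with probability $a$. The links are the $d$-element subsets $J\subseteq[m]$. On each channel, link $J$ can be blocked by exactly the primary users outside $J$.

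Every availability probability equals $p'=p(1-a)^{-d}\ge p$. No member of $\mathcal F_\kappa$ avoids $d+1$ primary users of channel $\kappa$, and the members of $\mathcal F_J$ are pairwise disjoint. Hence the dimension is at most $d$.

Let $\sigma$ be the probability that at most $d$ primary users of a channel are active. As $m\to\infty$ we have $ma\to\ln(1/p)$, and so
$$\sigma=p\sum_{j\le d}\binom mj\Big(\frac a{1-a}\Big)^j\longrightarrow p\,\Phi.$$
Fix $m$ such that $\sigma\ge p\Phi/2$ and $da\le1/\Phi$. Let $n=\binom md$ and $k=\lceil n/\sigma\rceil\le2n/\sigma$.

To bound the optimum, offer each channel with at most $d$ active primary users to a uniformly random link for which it is available. By symmetry, a given link receives a given channel with probability $\sigma/n$, independently across channels. Every link that receives an offer can be scheduled. Therefore $OPT\ge(1-1/e)n$.

Now consider a protocol and one channel. After fixing the seed and all other channels, there is a set $Y$ of links that transmit on this channel whenever it is available to them. They make $|Y|p'$ attempts in expectation.

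With probability $p$, no primary user of the channel is active, and then at most one link succeeds. Every other success comes from a link in $Y$ for which the channel is available although some primary user is active. For each link, this has probability
$$p'-p=p'\big(1-(1-a)^d\big)\le da\,p'.$$
So the expected number of successes on the channel is at most $p$ plus $da$ times the expected number of attempts on it.

There are at most $n$ attempts over all channels. The protocol thus has at most $kp+da\,n\le5n/\Phi$ successes in expectation. Since $(1-1/e)/5>1/8$, the claim follows. □

For $d=1$ this network can be realized with disks in the SINR model with uniform power and a threshold above 1. Place the senders on a circle and the receivers at its center. For each sender there is a disk that contains exactly the other senders. The optimal factor for disks therefore lies between $\Omega(\log(1/p))$ and $O(1+\log^2(1/p))$, and closing this gap remains open.

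The conflict graphs in Theorem 3 are line graphs, and $\rho$ grows with the size of the network. It would be interesting to know whether the square in Theorem 1 can be removed for SINR networks in the plane.
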